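# A minimax optimal particle Markov chain Monte Carlo method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter of a state space model can be generated by a particle marginal Metropolis-Hastings (PMMH) step, which integrates out the states, or by a particle Gibbs (PG) step, which conditions on them. We determine how the parameters should be divided between the two steps, and prove that no algorithm improves on the resulting sampler by more than a constant factor in the minimax sense. Suppose that there are $T$ observations and that the parameter blocks have ratios of missing to observed information $R_1\ge\dots\ge R_p$. Under mixing conditions, the least number of evaluations of the observation density needed per effective sample is of exact order $T\min_k(kT+R_{k+1})$. This order is attained by generating block $j$ with PMMH when $R_j\ge jT$, and with PG otherwise. We also give a local lower bound at every state space model. For regular exponential families with a bounded number of PMMH blocks, it shows that the sampler is optimal model by model.

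## 1 Introduction

This article concerns the amount of computation that Bayesian inference in a state space model requires. Its aim is to identify that amount, over all algorithms, and to give a sampling scheme that attains it.

Andrieu et al. (2010) introduced the PMMH and PG samplers. Mendes et al. (2014) combine them in a PMMH+PG sampler. They recommend PMMH for the parameters that are strongly correlated with the states and PG for the others, and report large gains. They also observe that no formal result is available to guide this choice. Their own theorem gives uniform ergodicity, with a constant that is typically exponentially small in $T$.

Much is now known about particular samplers. Pitt et al. (2012) and Doucet et al. (2015) tune PMMH, for which an iteration costs $O(T^2)$. Lindsten et al. (2015) and Andrieu et al. (2018) show that $O(T)$ particles suffice for PG. Karjalainen et al. (2023) show that, with backward simulation and fixed parameters, $O(1)$ particles suffice. Deligiannidis et al. (2018), Yıldırım et al. (2018), Lee et al. (2019) and Corenflos (2025) imitate a marginal update at lower cost. None of these results says what can be achieved by an arbitrary method when the parameters and states are strongly dependent. Oracle lower bounds are known for sampling with stochastic gradients (Chatterji et al., 2022; Ou and Wang, 2026) and for restricted classes of particle filters (Golowich et al., 2026). We know of none for parameter inference in state space models.

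We prove that the minimax cost of an effective sample is of order
$$
T\min_{0\le k\le p}\,(kT+R_{k+1}). \tag{1}
$$
The term $kT^2$ pays for PMMH steps on the first $k$ blocks, and the term $TR_{k+1}$ pays for PG steps on the rest. The upper bound is attained by a version of the PMMH+PG sampler. The lower bound covers all randomized adaptive algorithms, exact or approximate, even when they are given derivatives in the parameters and unlimited computation between evaluations. The bounds match without logarithmic factors, and their constants depend neither on $T$ nor on any dimension.

In particular, PG is optimal while $R_1<T$, although its autocorrelation time may be nearly $T$. Once $R_1\ge T$, the quadratic cost of PMMH cannot be avoided by any method. Each pure sampler can miss (1) by an arbitrarily large factor.

Section 2 presents the sampling scheme and the minimax theorem. Section 3 gives the lower bound for an individual model, Section 4 gives two examples, and Section 5 discusses limitations. The supplement contains the proofs.

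## 2 An optimal PMMH+PG sampling scheme for state space models

### 2.1 State space model

The latent Markov process $X_{1:T}$ takes values in a standard Borel space. It has initial density $f_1^\theta$ and transition densities $f_t^\theta(x'|x)$. The data $y_{1:T}$ are fixed, and $g_t^\theta(x)$ denotes the density of $y_t$ given $X_t=x$.

The parameter is $\theta=(\theta_1,\dots,\theta_p)$, where each block ranges over an open convex subset of a Euclidean space of any finite dimension. The prior density is $\mu$ and the likelihood is $Z(\theta)$. We write the posterior as $\pi(\theta,x)=\pi(\theta)\pi_\theta(x)$, where $x=x_{1:T}$. Unless stated otherwise, expectations, variances and $L^2$ norms are under $\pi$.

We denote positive absolute constants by $c$ and $C$. A subscript $\kappa$ allows dependence on the constant $\kappa\ge1$ below.

### 2.2 Assumptions

The first assumption is the usual strong mixing condition. It compares densities only at the same $\theta$, so it allows arbitrarily strong dependence between parameters and states.

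**Assumption 1.** For all $\theta,t,x,\tilde x,x'$, we have $f_t^\theta(x'|x)\le\kappa f_t^\theta(x'|\tilde x)$ and $0<g_t^\theta(x)\le\kappa g_t^\theta(\tilde x)$.

The second says that ideal samplers, which know the likelihood, mix well. Each block has a proposal density $q_j(\theta_j'|\theta)$. With $\theta'=(\theta_j',\theta_{-j})$, the ideal Metropolis-Hastings step for block $j$ has Dirichlet form
$$
\mathcal E_j(\psi)=\tfrac12\iint\min\{\pi(\theta)q_j(\theta_j'|\theta),\ \pi(\theta')q_j(\theta_j|\theta')\}\,\{\psi(\theta)-\psi(\theta')\}^2\,d\theta\,d\theta_j'.
$$

**Assumption 2.** For $0\le k\le p$ and every bounded measurable $\psi(\theta)$ that is Lipschitz in $\theta_{k+1:p}$,
$$
\operatorname{Var}\psi\le\kappa\Big\{\sum_{j\le k}\mathcal E_j(\psi)+\sum_{j>k}E|\nabla_j\psi|^2\Big\}.
$$

For $k=0$ this is a Poincaré inequality. It fixes the units: $\theta$ is scaled so that posterior standard deviations are of order one. For example, the assumption holds with scalar blocks and Gaussian random walk proposals if the eigenvalues of $-\nabla^2\log\pi(\theta)$ lie between two positive constants on $\mathbb R^p$ (Ascolani et al., 2024; Andrieu et al., 2024). It is stable under bounded perturbations of $\log\pi$, so log-concavity is not required.

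The third assumption measures the dependence between parameters and states. Let $R_1\ge\dots\ge R_p\ge R_{p+1}:=1$.

**Assumption 3.** For $1\le j\le p$, whenever $\theta_{1:j-1}=\theta'_{1:j-1}$,
$$
\int\big(\sqrt{\pi_\theta}-\sqrt{\pi_{\theta'}}\big)^2dx\le\tfrac14R_j|\theta-\theta'|^2 .
$$

In a smooth model this says that the Fisher information of $\pi_\theta$ about $\theta_{j:p}$, which is the missing information, has norm at most $R_j$. In our units $R_j$ is therefore a ratio of missing to observed information. Its relevance to Gibbs sampling is classical (Liu et al., 1994; Sahu and Roberts, 1999).

Define
$$
H_k=kT+R_{k+1},\qquad k^*=\#\{j\le p:R_j\ge jT\},\qquad H=\max(k^*,1)\min(R_1,T).
$$
If $k^*=0$, then $H=H_0=R_1<T$. If $k^*\ge1$, then $H=k^*T$, $R_{k^*}\ge k^*T$ and $R_{k^*+1}\le(k^*+1)T$. In both cases,
$$
H\le\min_kH_k\le H_{k^*}\le3H. \tag{2}
$$

### 2.3 Conditional sequential Monte Carlo (CSMC)

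We use the bootstrap filter with $N$ particles and multinomial resampling. Its likelihood estimate is $\widehat Z=\prod_t\bar g_t$, where $\bar g_t=N^{-1}\sum_ig_t^\theta(X_t^i)$. CSMC is the same filter with one trajectory held fixed at $x$. We need two published results.

The first is the basic identity of Andrieu et al. (2010). Let $\Gamma_{\theta,x}$ be the law of $W=\widehat Z/Z(\theta)$ under CSMC. Run the unconditional filter and select a trajectory by ancestral tracing. Then the trajectory and $W$ have joint law
$$
\pi_\theta(dx)\,W^{-1}\,\Gamma_{\theta,x}(dW). \tag{3}
$$

The second concerns CSMC followed by backward simulation (Karjalainen et al., 2023, Theorem 1 and Proposition 2). Suppose that the initial, transition and observation densities are bounded above and below by positive constants. Then there is an $N_0$, depending only on those constants, such that for every $T$ the kernel with $N_0$ particles is $\pi_\theta$-reversible and has spectrum in $[0,1/2]$ on centred functions.

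This applies under Assumption 1 with $N_0=N_0(\kappa)$. Indeed, fix $\theta$ and a point $x^\circ$. Represent $f_1^\theta$ and each $f_t^\theta(\cdot|x^\circ)$ as an image of Lebesgue measure on $[0,1]$, and pull the model back to $[0,1]$. Its initial and transition densities then lie in $[1/\kappa,\kappa]$, and its observation densities can be rescaled into $[1,\kappa]$. The original kernel is the image of the kernel for this model.

### 2.4 Sampling scheme

Fix $0\le k\le p$. Put $k'=\max(k,1)$, $N=\lceil\kappa^2T\rceil$ and $r=\lceil H_k/k'\rceil$.

**Sampling Scheme 1.** Given $(\theta,x)$, an iteration has three parts.

1. (PG sampling) Repeat $r$ times. With probability $1/2$, draw $\theta_{k+1:p}$ from $\pi(\cdot|\theta_{1:k},x)$. Otherwise, update $x$ by CSMC with backward simulation and $N_0$ particles.

2. (PMMH sampling, omitted if $k=0$)

   (a) Run CSMC at $\theta$ with $N$ particles, conditional on $x$, to obtain $\widehat Z$.

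   (b) Choose $j$ uniformly from $\{1,\dots,k\}$ and draw $\theta_j'\sim q_j(\cdot|\theta)$.

   (c) Run the unconditional filter at $\theta'$ with $N$ particles to obtain $\widehat Z'$, and select $x'$ by ancestral tracing.

   (d) Move to $(\theta',x')$ with probability
$$
1\wedge\frac{\widehat Z'\mu(\theta')q_j(\theta_j|\theta')}{\widehat Z\mu(\theta)q_j(\theta_j'|\theta)}.
$$

3. Repeat Part 1.

**Remark 1.** The individual moves are those of Mendes et al. (2014), but the schedule differs. The PG part uses few particles and is repeated many times. The PMMH part uses many particles, updates one random block, and is always preceded by its own CSMC run.

### 2.5 Definition of inefficiency

A *query* specifies a time $t$ and a state value $x_t$, and returns the whole function $\theta\mapsto g_t^\theta(x_t)$. Thus $T$ queries determine the distribution of $\theta$ given a trajectory.

An *algorithm* is given $\mu$, the initial and transition densities, the proposals, a function $\varphi$ of finite posterior variance, and one exact draw from $\pi(\theta,x)$. It makes randomized adaptive queries and returns an estimate $\widehat\varphi$. All other computation is free. The exact draw removes burn-in from the comparison.

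For a class $\mathcal C$ of pairs (model, $\varphi$), let $\operatorname{Cost}(\mathcal C,\varepsilon)$ be the least $n$ such that some algorithm with at most $n$ queries achieves
$$
E\{\widehat\varphi-\pi(\varphi)\}^2\le\varepsilon^2\operatorname{Var}\varphi
$$
throughout $\mathcal C$. This is the cost of $\varepsilon^{-2}$ effective samples.

For a Markov chain we follow Mendes et al. (2014) and define the time normalized variance, TNV, as the integrated autocorrelation time (IACT) multiplied by the cost of an iteration. We measure that cost in queries. In Sampling Scheme 1, the number of simulations and evaluations of the transition densities is of no larger order.

### 2.6 Optimality

**Theorem 1.** *Under Assumptions 1–3, Sampling Scheme 1 is $\pi$-reversible with right spectral gap at least $1/(32\kappa k')$. An iteration uses at most $C_\kappa TH_k/k'$ queries. Hence every square integrable function of $(\theta,x)$ has*
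$$
\mathrm{TNV}\le C_\kappa\,T\,(kT+R_{k+1}).
$$

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\kappa\ge300$, $p\le2^T$ and $R_1\ge\dots\ge R_p\ge1$. Let $\mathcal C$ consist of all models satisfying Assumptions 1–3 and all square integrable $\varphi$. Then, for $0<\varepsilon\le\varepsilon_0$,*
$$
\frac{c\,T}{\varepsilon^2}\min_k(kT+R_{k+1})\ \le\ \operatorname{Cost}(\mathcal C,\varepsilon)\ \le\ \frac{C_\kappa T}{\varepsilon^2}\min_k(kT+R_{k+1}).
$$
*The upper bound is attained by an ergodic average of Sampling Scheme 1 with $k=k^*$.*

**Remark 2.** The lower bound already holds when the states are independent given $\theta$ and $\varphi$ is a bounded function of $\theta$. It therefore also applies to random effects models.

**Remark 3.** A large IACT under PG is not by itself a reason to move a block into the PMMH step. By (2), the comparison that minimizes the bound, up to a constant, is between $R_j$ and $jT$.

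## 3 Lower bounds for a given model

We next show that the lower bound is not confined to specially constructed models. Let $\mathcal M$ be any state space model; Assumptions 1–3 need not hold. Write $\bar X_t=(X_{t-1},X_t)$, with $\bar X_1=X_1$. For $\varphi(\theta)$ of finite positive variance, define
$$
\Lambda(\varphi)=\sum_{t=1}^TE\,\big|E(\varphi|\bar X_t)-\pi(\varphi)\big| .
$$
This measures what single transitions of the latent process reveal about $\varphi$.

An algorithm designed for $\mathcal M$ alone could store the answer, so we require it to work on nearby models. Fix $0<\eta\le1$. An *$\eta$-refinement* of $\mathcal M$ appends to each state a finitely valued variable $V_t\sim e_t(\cdot|\bar X_t)$, and multiplies $g_t^\theta$ by a factor $h(V_t)\in[1,9]$. Neither $e_t$ nor $h$ involves $\theta$. We require that $e_t(v|\bar x)\le3e_t(v|\bar x')$, and that $\prod_t\sum_ve_t(v|\bar x_t)h(v)$ varies over trajectories by a factor of at most $1+\eta$. Up to a constant, the factor $h$ is the likelihood of an additional binary observation.

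A refinement changes the posterior density of $(\theta,X_{1:T})$ by a factor of at most $1+\eta$. If $\mathcal M$ satisfies Assumptions 1–3, then every refinement satisfies them with constants $9\kappa$ and $2R_j$; see Section S4. Theorem 1 then holds uniformly over the refinements.

**Theorem 3.** *Let $\mathcal C$ consist of the $\eta$-refinements of $\mathcal M$, each paired with $\varphi$. Then*
$$
\liminf_{\varepsilon\to0}\ \varepsilon^2\operatorname{Cost}(\mathcal C,\varepsilon)\ \ge\ \frac{\Lambda(\varphi)^2}{300\operatorname{Var}\varphi}.
$$

**Corollary 1.** *Let $\mathcal M$ satisfy Assumptions 1–3. Suppose that $\theta=(\vartheta,\theta^-)$, with $\vartheta$ scalar, and that*
$$
\pi_\theta(x)\propto e^{\vartheta S(x)}B(x,\theta^-),\qquad S=\sum_tS_t(\bar X_t).
$$
*Put $\varrho=R_1/T$, and suppose that*
$$
\inf_\theta\operatorname{Var}(S|\theta)\ge\frac{R_1}\kappa,\qquad E\operatorname{Var}(\vartheta|\theta^-)\ge\frac1\kappa,\qquad\frac1T\sum_tE(S_t-ES_t)^4\le\kappa(\varrho+\varrho^2)^2 .
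$$
*Then $\varphi=\vartheta-E(\vartheta|\theta^-)$ satisfies $\Lambda(\varphi)^2\ge c_\kappa T\min(R_1,T)\operatorname{Var}\varphi$. Hence, as $\varepsilon\to0$, Sampling Scheme 1 with $k=k^*$ is within a factor $C_\kappa\max(k^*,1)$ of the best algorithm for $\varphi$ on the refinements of $\mathcal M$.*

The first two conditions say that $R_1$ is attained, up to a constant, in the direction $\vartheta$. The third is a kurtosis condition: when the information is spread evenly over time, $S_t$ has variance of order $\varrho+\varrho^2$.

## 4 Examples

### 4.1 Univariate example: the Ornstein-Uhlenbeck process with an Euler scheme

Consider the stochastic volatility model of Mendes et al. (2014, Section 3.2), with $T\ge2$ and $M\ge2$ Euler steps between observations. Take the drift parameters as known and the diffusion coefficient $\tau^2$ as unknown. The state includes the $M-1$ imputed points. Given $\tau^2$, the data and the two endpoints, these points are Gaussian, with mean free of $\tau$ and covariance proportional to $\tau^2$. So there is a quadratic function $Q_t$ of $\bar X_t$ whose posterior law given $\tau^2$ is $\tau^2\chi^2_{M-1}$.

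Let $\lambda=\log\tau^2$ have posterior median $\lambda_0$, and let $\nu$ be the median of $\log\chi^2_{M-1}$. Take $\varphi=\operatorname{sign}(\lambda-\lambda_0)$. The density of $\sqrt M(\log\chi^2_{M-1}-\nu)$ is positive, continuous, and converges locally uniformly to a normal density. It is therefore bounded below on $[-1,1]$ uniformly in $M$, and
$$
\Lambda(\varphi)\ge\sum_{t\ge2}E\{\varphi\operatorname{sign}(\log Q_t-\lambda_0-\nu)\}\ge c\,T\,E\min\big(1,\sqrt M|\lambda-\lambda_0|\big).
$$

If the posterior interquartile range of $\lambda$ is of order $T^{-1/2}$, Theorem 3 gives a cost per effective sample of at least order $T\min(M,T)$. This agrees with the findings of Mendes et al. (2014) that PG deteriorates under the Euler scheme and PMMH+PG does not. The refinements let the observations depend slightly on the imputed points. A method can beat the bound only by exploiting the absence of such dependence.

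### 4.2 Multivariate example: both pure samplers lose

Let $\theta_1,\dots,\theta_p$ be independent $N(0,1)$ variables, and let $q_j$ be the prior of $\theta_j$. Given $\theta$, let the states $X_t=(U_t,V_t)$ be independent, with independent components $U_t\sim N(\theta_1,1/p)$ and $V_t$ uniform on $\{1,3\}$. Let $g_t^\theta(X_t)=V_t$. Then $R_1=pT$ and $R_2=1$, so Sampling Scheme 1 with $k=1$ has $\mathrm{TNV}\le CT^2$.

For a reversible chain with lag one autocorrelation $\rho$, Jensen's inequality gives $\mathrm{IACT}\ge(1+\rho)/(1-\rho)$. Since $\operatorname{Var}(\theta_1|x)=1/(1+pT)$, the PG move of Part 1 with $k=0$ has $\mathrm{TNV}\ge cpT^2$ for $\theta_1$, whatever the number of particles.

Now consider PMMH alone, with $N$ particles and a uniformly chosen block. Here $W$ is a product of $T$ independent averages, each of $N$ variables uniform on $\{1/2,3/2\}$. For an independent copy $W'$, the acceptance rate is
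$$
E\min(W,W')\le(E\sqrt W)^2\le e^{-cT/N}.
$$
Thus $\operatorname{sign}\theta_1$ has $\mathrm{IACT}\ge pe^{cT/N}-1\ge cpT/N$, and again $\mathrm{TNV}\ge cpT^2$ for every $N$.

## 5 Discussion

Combining PMMH and PG steps, as Mendes et al. (2014) propose, gives a minimax optimal method once the split, the particle numbers and the frequencies of the steps are chosen correctly. Further refinements can improve the constants, or exploit structure beyond Assumptions 1–3, but they cannot improve the order (1) over this class.

The results have three limitations. First, the upper bound assumes strong mixing, a stationary start and an exact conditional draw in the PG step. Strong mixing excludes the stochastic volatility model of Section 4.1, for which we prove only the lower bound. Second, the optimal schedule requires the orders of the $R_j$ to be known. Third, the models that force the factor $k^*$ in the lower bound are not log-concave, and have one block of dimension of order $\varepsilon^{-2}$. We do not know whether this factor is needed for log-concave posteriors. The bound $T\min(R_1,T)$ does hold for them, by Section S3.1.

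## References

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72, 269–342.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34.

Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* 24, 842–872.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv preprint.

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32, 48–77.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.* 4, 3–18.

Chatterji, N. S., Bartlett, P. L. and Long, P. M. (2022). Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli* 28. arXiv:2002.00291.

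Corenflos, A. (2025). Particle Gibbs without the Gibbs bit. arXiv:2505.04611.

Deligiannidis, G., Doucet, A. and Pitt, M. K. (2018). The correlated pseudomarginal method. *J. R. Stat. Soc. B* 80, 839–870.

Doucet, A., Pitt, M. K., Deligiannidis, G. and Kohn, R. (2015). Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. *Biometrika* 102, 295–313.

Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. and Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

Grunewald, N., Otto, F., Villani, C. and Westdickenberg, M. G. (2009). A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.* 45, 302–351.

Karjalainen, J., Lee, A., Singh, S. S. and Vihola, M. (2023). Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572; published in *J. R. Stat. Soc. B*.

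Lee, A., Tiberi, S. and Zanella, G. (2019). Unbiased approximations of products of expectations. *Biometrika* 106. arXiv:1709.01002.

Lindsten, F., Douc, R. and Moulines, E. (2015). Uniform ergodicity of the particle Gibbs sampler. *Scand. J. Stat.* 42, 775–797.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81, 27–40.

Mendes, E. F., Carter, C. K., Gunawan, D. and Kohn, R. (2014). A flexible particle Markov chain Monte Carlo method. arXiv:1401.1667, as subsequently revised.

Ou, W. and Wang, X. (2026). Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590.

Pitt, M. K., Silva, R. S., Giordani, P. and Kohn, R. (2012). On some properties of Markov chain Monte Carlo simulation methods based on the particle filter. *J. Econometrics* 171, 134–151.

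Sahu, S. K. and Roberts, G. O. (1999). On convergence of the EM algorithm and the Gibbs sampler. *Stat. Comput.* 9, 55–64.

---

# Supplement

Section S1 proves Theorem 1. Section S2 reduces query lower bounds to a coin tossing problem. Section S3 proves Theorem 2, and Section S4 proves the results of Section 3.

## S1 Efficiency of Sampling Scheme 1

Let $\mathsf Q$ be the kernel of one repetition in Part 1. Let $\mathsf M$ be the kernel of Part 2, with $\mathsf M=I$ if $k=0$. An iteration has kernel $\mathsf P=\mathsf Q^r\mathsf M\mathsf Q^r$. For a reversible kernel $\mathsf K$, write $\mathcal E_{\mathsf K}(F)=\langle F,(I-\mathsf K)F\rangle$.

The first lemma is a bound of the kind used by Lindsten et al. (2015) and Andrieu et al. (2018).

**Lemma S1.** *If $N\ge\kappa^2T$, then $\int W\,\Gamma_{\theta,x}(dW)\le e$ for all $\theta$ and $x$.*

*Proof.* Let $\beta_t(x_t)=p(y_{t:T}|x_t,\theta)$. By Assumption 1, $\sup\beta_t\le\kappa^2\inf\beta_t$. Under CSMC put
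$$
A_t=\Big(\prod_{s<t}\bar g_s\Big)\frac1N\sum_i\beta_t(X_t^i),
$$
so that $A_T=\widehat Z$. Given the particles up to time $t$, the value of $\beta_{t+1}$ at a free particle has mean $\sum_i\beta_t(X_t^i)/(N\bar g_t)$. Its value at the fixed particle is at most $\kappa^2$ times this mean. Hence $EA_{t+1}\le(1+\kappa^2/N)EA_t$. In the same way, $EA_1\le(1+\kappa^2/N)Z(\theta)$. ∎

**Lemma S2.** *The kernel $\mathsf M$ is $\pi$-reversible. For bounded $F$ and $\phi=E(F|\theta)$,*
$$
\sum_{j\le k}\mathcal E_j(\phi)\le2ek\,\mathcal E_{\mathsf M}(F).
$$

*Proof.* Fix the chosen block $j$. Put $\alpha=\pi(\theta)q_j(\theta_j'|\theta)$ and $\alpha'=\pi(\theta')q_j(\theta_j|\theta')$. The acceptance probability is $1\wedge\alpha'W'/(\alpha W)$. By (3), accepted moves at stationarity have density
$$
\pi_\theta(x)\pi_{\theta'}(x')\iint\min\Big(\frac\alpha{W'},\frac{\alpha'}W\Big)\Gamma_{\theta,x}(dW)\,\Gamma_{\theta',x'}(dW').
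$$
This is symmetric, which proves reversibility. The integrand is at least $\min(\alpha,\alpha')/(W+W')$. By Jensen's inequality and Lemma S1, the integral is at least $\min(\alpha,\alpha')/(2e)$. Also,
$$
\iint\{F(\theta,x)-F(\theta',x')\}^2\pi_\theta(dx)\pi_{\theta'}(dx')\ge\{\phi(\theta)-\phi(\theta')\}^2 .
$$
Integrating over $\theta,\theta_j'$ and averaging over $j$ gives the result. ∎

The next lemma is the Cramér-Rao inequality. Combining such a gradient bound with a functional inequality for a marginal is familiar from two-scale arguments (Grunewald et al., 2009).

**Lemma S3.** *Let $G$ be a bounded function of $(\theta_{1:k},x)$, and let $\psi(\theta)=\int G\,\pi_\theta\,dx$. Then $\psi$ is Lipschitz in $\theta_{k+1:p}$, and almost everywhere*
$$
\sum_{j>k}|\nabla_j\psi|^2\le R_{k+1}\operatorname{Var}(G|\theta).
$$

*Proof.* For $\theta'_{1:k}=\theta_{1:k}$, the Cauchy-Schwarz inequality and Assumption 3 give
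$$
|\psi(\theta')-\psi(\theta)|^2\le\tfrac14R_{k+1}|\theta'-\theta|^2\int\{G-\psi(\theta)\}^2\big(\sqrt{\pi_{\theta'}}+\sqrt{\pi_\theta}\big)^2dx .
$$
The integral is bounded, and tends to $4\operatorname{Var}(G|\theta)$ as $\theta'\to\theta$. ∎

**Proof of Theorem 1.** For bounded $F$, put
$$
\phi=E(F|\theta),\qquad G=E(F|\theta_{1:k},x),\qquad\psi=E(G|\theta),
$$
and let $a=\|F-G\|^2$ and $b=\|F-\phi\|^2$. By Section 2.3, $\mathsf Q$ is reversible and positive, and $a+b\le4\mathcal E_{\mathsf Q}(F)$.

Conditional expectation is an orthogonal projection, so $\|\phi-\psi\|^2\le a$ and $\|G-\psi\|^2\le\|G-\phi\|^2\le2(a+b)$. The first bound gives $\mathcal E_j(\psi)\le2\mathcal E_j(\phi)+4a$. Assumption 2 and Lemmas S2 and S3 now give
$$
\operatorname{Var}\psi\le\kappa\{4ek\,\mathcal E_{\mathsf M}(F)+4ka+2R_{k+1}(a+b)\}.
$$
We have $\operatorname{Var}F=b+\operatorname{Var}\phi\le b+2a+2\operatorname{Var}\psi$ and $k+R_{k+1}\le k'r$. Therefore
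$$
\operatorname{Var}F\le32\kappa k'\{\mathcal E_{\mathsf M}(F)+r\,\mathcal E_{\mathsf Q}(F)\}. \tag{S1}
$$
This extends to $L^2(\pi)$ by continuity.

Let $F$ be centred and put $F'=\mathsf Q^rF$. Since $1-s^{2r}\ge2r(1-s)s^{2r}$ on $[0,1]$, the spectral theorem gives $\|F\|^2-\|F'\|^2\ge2r\mathcal E_{\mathsf Q}(F')$. Applying (S1) to $F'$,
$$
\begin{aligned}
\mathcal E_{\mathsf P}(F)&=\|F\|^2-\|F'\|^2+\mathcal E_{\mathsf M}(F')\\
&\ge\frac{\|F\|^2-\|F'\|^2}2+\frac{\|F'\|^2}{32\kappa k'}\ \ge\ \frac{\|F\|^2}{32\kappa k'} .
\end{aligned}
$$
This is the spectral gap. It follows that the average of $F$ over $n$ stationary iterations has variance at most
$$
64\kappa k'\operatorname{Var}F/n. \tag{S2}
$$
Parts 1 and 3 use at most $2rN_0T$ queries, and $r\le2H_k/k'$. If $k\ge1$, Part 2 uses $2NT$ queries, and $T\le H_k/k$. This gives the cost bound. ∎

## S2 Reduction to coin tossing

Queries are exact, but they can be made to behave like noisy observations by arranging the function values at random. The idea goes back to Bakhvalov (1959).

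Take a state space model and a map $z$ from its state space to a finite set. We call $z_t=z(x_t)$ a *tag*. Take also finitely many functions $h^\omega$ from the tags into $[1,9]$. Let $\pi^\omega$ be the posterior when each $g_t^\theta(x_t)$ is multiplied by $h^\omega(z_t)$.

A *labelled version* of model $\omega$ appends independent uniform labels $\ell_t\in\{1,\dots,J\}$ to the states. It uses the multiplier $h(z_t,\ell_t)$, where $h$ is a table with entries in $[1,9]$ whose row $z$ has average $h^\omega(z)$. In every labelled version, the posterior of $(\theta,x)$ is exactly $\pi^\omega$.

In the *coin experiment*, $\omega$ is uniformly distributed. Coin $z$ shows 9 with probability $\{h^\omega(z)-1\}/8$ and shows 1 otherwise. The observer first receives the *initial data*. These are a draw $(\theta,x)\sim\pi^\omega$ and an independent size-biased toss of each of the coins $z_1,\dots,z_T$. The observer then makes $n$ adaptively chosen ordinary tosses.

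**Lemma S4.** *For any algorithm with $n$ queries, the supremum over labelled versions of its mean square error is at least the Bayes risk for estimating $\pi^\omega(\varphi)$ in the coin experiment.*

*Proof.* For each $J$, $\omega$ and $z$, choose a row with the correct average and with all but at most one entry in $\{1,9\}$. Permute the entries of each row uniformly, independently across rows. Reveal the values $v_t=h(z_t,\ell_t)$ at the initial draw. A query reveals one entry of the table, and we may assume that this entry is new.

Fix $\omega$, the initial $(\theta,x)$ and the algorithm's random numbers. Specify distinct labels $\ell_{1:T}$, values $v_{1:T}$ and $n$ answers. The probability of this outcome is $J^{-T}\prod_tv_t/h^\omega(z_t)$, multiplied by the probability that $T+n$ given distinct entries take the specified values. As $J\to\infty$, the latter converges uniformly to the corresponding probability for independent coins. Repeated labels and exceptional entries have vanishing probability.

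Hence, up to a total variation error that vanishes uniformly over algorithms, the algorithm can be simulated in the coin experiment with independent uniform labels. Clipping the estimate to the range of the values $\pi^\omega(\varphi)$ does not increase the loss and makes it bounded. The result follows. ∎

The next lemma is Le Cam's two point bound.

**Lemma S5.** *Let the tags be $\pm1$, and let $h^\pm(z)=5\pm4\delta z$ with $0<\delta\le1/2$. Suppose that the Kullback-Leibler divergence between the two laws of the initial data is at most $1/4$, and that $n\le1/(12\delta^2)$. Then the Bayes risk is at least $\Delta^2/8$, where $\Delta=\pi^+(\varphi)-\pi^-(\varphi)$.*

*Proof.* Each toss contributes divergence $\delta\log\{(1+\delta)/(1-\delta)\}\le3\delta^2$. The total divergence is at most $1/2$, so Pinsker's inequality bounds the total variation distance by $1/2$. The two laws thus share mass at least $1/2$. On this common part, the average of the two losses is at least $\Delta^2/4$. ∎

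**Lemma S6.** *Multiply two probability densities by the same function with values in $[1,B]$, and renormalize. Their squared Hellinger distance increases by a factor of at most $B$.*

*Proof.* Before renormalization, the squared $L^2$ distance between the square roots increases by a factor of at most $B$, and both roots have norm at least one. Renormalization projects them onto the unit ball, which does not increase distances. ∎

## S3 Proof of Theorem 2

The upper bound follows from Theorem 1, (S2) and (2). By (2), it remains to prove
$$
\operatorname{Cost}(\mathcal C,\varepsilon)\ge cTH/\varepsilon^2 .
$$
Section S3.1 proves this when $k^*<40000$, and Sections S3.2–S3.4 prove it when $k^*\ge40000$.

Both constructions start from a model with $g_t^\theta=1$ whose states are independent tags with a law $e_\theta$. The hard models are its labelled versions, and we verify the assumptions for them as follows.

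Assumption 1 holds with constant 9. For Assumption 3, use Lemma S6 and the subadditivity of squared Hellinger distance over products. They show that it suffices to have, for some $k$ and $I$,
$$
\sum_z\big(\sqrt{e_\theta(z)}-\sqrt{e_{\theta'}(z)}\big)^2\le\tfrac14I\,|\theta_{1:k}-\theta'_{1:k}|^2,\qquad9TI\le R_k. \tag{S3}
$$

For Assumption 2, the prior $\mu$ will be a product of uniform laws on unit intervals and standard exponential laws. Each block therefore has Poincaré constant at most 4. Let $q_j$ be the prior of block $j$. Write $\pi(\theta)=w(\theta)\mu(\theta)/\bar w$, with $w\ge1$ and $\bar w=\mu(w)$. Let $P_j$ average over $\theta_j$ under the prior, and define
$$
\underline w_j=\inf_{\theta_j}w,\qquad\mathcal D_j(\psi)=\mu\{\underline w_j(\psi-P_j\psi)^2\}.
$$
Then $\mathcal D_j(\psi)\le\bar w\,\mathcal E_j(\psi)$. If $\psi$ is Lipschitz in $\theta_j$, also $\mathcal D_j(\psi)\le4\bar w\,E|\nabla_j\psi|^2$. So Assumption 2 holds with constant 300 provided that
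$$
\mu(w\psi^2)\le75\sum_j\mathcal D_j(\psi)\qquad\text{for all bounded }\psi\text{ with }\mu(\psi)=0. \tag{S4}
$$
For such $\psi$, the Efron-Stein inequality and $w\ge1$ give
$$
\mu(\psi^2)\le\sum_j\mathcal D_j(\psi). \tag{S5}
$$

### S3.1 One difficult block

Let all blocks be uniform on $(-1/2,1/2)$. For $z=\pm1$, put
$$
e_\theta(z)=\frac{1+az\theta_1}2,\qquad a^2=\frac{\min(R_1,T)}{12T}.
$$
The Fisher information is at most $4a^2/3$, so (S3) holds with $k=1$. Use the multipliers of Lemma S5 with $\delta=\gamma/(aT)$, where $\gamma=40\varepsilon$. Then $T\delta^2\le12\gamma^2$.

The two posterior densities of $\theta$ are proportional to $(1\pm0.8\gamma\theta_1/T)^T$, and so are log-concave. For small $\varepsilon_0$, their logarithmic derivatives have absolute values between $\gamma/2$ and $2\gamma$. We may then take $1\le w\le2$, and (S4) follows from (S5). The densities have slopes of opposite signs and of absolute value at least $\gamma/4$. Thus $\varphi=\theta_1$ has $\Delta\ge\gamma/24$ and $\operatorname{Var}\varphi\le1/4$.

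Two laws whose log likelihood ratio is bounded in absolute value by $u\le1$ have divergence $O(u^2)$. For the two laws of $\theta$ we have $u=O(\gamma)$. Given $\theta$, the initial data are $T$ independent pairs (tag, toss), each with $u=O(\delta)$. Their total divergence is $O(\gamma^2+T\delta^2)=O(\varepsilon^2)$, so Lemma S5 applies for small $\varepsilon_0$. As $\Delta^2/8>\varepsilon^2/4$, Lemma S4 gives
$$
\operatorname{Cost}(\mathcal C,\varepsilon)>\frac1{12\delta^2}=\frac{T\min(R_1,T)}{144\gamma^2}.
$$

### S3.2 Many difficult blocks

We hide a constant fraction of the posterior mass in $L$ peaks. The log likelihood must rise to order $\log k^*$ in a peak, and a plateau of that height would be too easy to detect. We therefore build each peak as a staircase whose higher steps are progressively harder to hit.

Let $K=2^m$ be the largest power of two not exceeding $k^*/20000$. Then $1\le m\le T$, because $k^*\le p\le2^T$. Let $L\ge8$ be an integer, to be chosen later. For $s=1,\dots,2m$, put
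$$
n_s=\big\lceil K2^{-|s-m|/2}\big\rceil,\qquad\sigma_s=\tfrac18\,2^{-|s-m|/4}.
$$
Then $\sum_sn_s<12K$, $\ n_s/\sigma_s^2\le128K$, and $\sum_s\sigma_s<2$.

The first block is a vector of $L$ independent standard exponential variables. All other blocks are uniform on $(0,1)$. Choose disjoint sets $G_s\subset\{2,\dots,12K\}$ of sizes $n_s$, and let
$$
v_s=\sum_{j\in G_s}\theta_j\bmod1.
$$
Under $\mu$, the $v_s$ are independent and uniform.

The *address* of $\theta$ is $(b_0,b_1,\dots,b_{2m})$. Here $b_0\in\{1,\dots,L\}$ is the position of the largest coordinate of $\theta_1$, and $b_s=\lfloor2v_s\rfloor$. Each symbol has a *margin* in $[0,1]$. The margin $d_0$ is the gap between the two largest coordinates of $\theta_1$, capped at one. For $s\ge1$,
$$
d_s=\min\{1,\operatorname{dist}(v_s,\tfrac12\mathbb Z)/\sigma_s\}.
$$
A tag is a copy of the address with random erasures. Independently for each $s\ge0$, symbol $s$ is kept with probability $d_s^2/\{d_s^2+(1-d_s)^2\}$.

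The vector of square roots of the probabilities of keeping and erasing a symbol is 2-Lipschitz in its margin. The margin vanishes wherever the symbol changes. The margins depend on disjoint sets of blocks, and their squared Lipschitz constants are at most 2 for $s=0$ and $n_s/\sigma_s^2$ for $s\ge1$. Hence (S3) holds with $k=k^*$ and $I=2048K$, since
$$
9TI\le20000KT\le k^*T\le R_{k^*}.
$$

The unknown is $\omega=(\omega^1,\dots,\omega^L)$, where each $\omega^l\in\{0,1\}^{2m}$. The *depth* $D(z)$ of a tag is zero if its symbol $b_0$ is erased. If that symbol is $l$, then $D(z)$ is the largest $s$ such that $b_1,\dots,b_s$ are all kept and agree with $\omega^l$. Write $D(\theta)$ for the depth of the address itself. Set
$$
h^\omega(z)=2\cdot4^{(D(z)-m)_+/T}\in[2,8],\qquad w(\theta)=\Big\{\sum_ze_\theta(z)\,4^{(D(z)-m)_+/T}\Big\}^T .
$$
Erasures cannot increase the depth, so
$$
1\le w(\theta)\le4^{(D(\theta)-m)_+}, \tag{S6}
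$$
with equality on the right when all margins equal one.

Under $\mu$, the address is uniform and independent of the margins. Hence $\bar w$ does not depend on $\omega$. By (S6),
$$
\bar w\le1+\sum_{i=1}^m4^i2^{-m-i}\le3 .
$$
The gap between the two largest exponentials is standard exponential. So the event that all margins equal one and $D(\theta)=2m$ has probability
$$
e^{-1}K^{-2}\prod_s(1-4\sigma_s)\ge cK^{-2}.
$$
On this event $w=K^2$, and therefore $\bar w-1\ge c$.

Take $\varphi=(-1)^{b_1}$, and put $\xi_l=(-1)^{\omega_1^l}$. Wherever $w>1$ we have $\varphi=\xi_{b_0}$. Since $\mu(\varphi)=0$, symmetry in $l$ gives
$$
\pi^\omega(\varphi)=\frac{\bar w-1}{\bar wL}\sum_{l=1}^L\xi_l. \tag{S7}
$$

### S3.3 Mixing of the ideal samplers

**Lemma S7.** *For every $\omega$, inequality (S4) holds.*

*Proof.* Let $w_s=E_\mu(w|\theta_1,v_1,\dots,v_s)$, so that $w_{2m}=w$. We first show that $w_0\le3$ and that
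$$
w_s\le\rho_s\,\underline w_j\quad(j\in G_s),\qquad\text{where }\rho_s=8K2^{-|s-m|}. \tag{S8}
$$
For $0\le s\le m$, (S6) gives
$$
w_s\le1+\sum_{i=1}^m4^i2^{-(m+i-s)}\le3\cdot2^s.
$$
This suffices, because $\underline w_j\ge1$.

For $s>m$, define $w^-$ as $w$ but with $D(z)$ replaced by $\min\{D(z),s-1\}$. Then $w^-\le w$, and $w^-$ does not depend on the blocks in $G_s,\dots,G_{2m}$. So $w^-\le\underline w_j$. Moreover $w\le w^-4^{(D(\theta)-s+1)_+}$, and hence
$$
w_s\le w^-\Big(1+\sum_{i=0}^{2m-s}4^{i+1}2^{-i}\Big)\le8\cdot2^{2m-s}\,w^- .
$$
This proves (S8).

Now let $\mu(\psi)=0$, and write $\|\psi\|_s^2=\mu(w_s\psi^2)$. For $j\in G_s$, resampling $\theta_j$ from the prior makes $v_s$ uniform, so $P_jw_s=w_{s-1}$. As $w_{s-1}$ does not involve $\theta_j$,
$$
\|P_j\psi\|_s=\|P_j\psi\|_{s-1}\le\|\psi\|_{s-1}.
$$
By (S8), $\|\psi-P_j\psi\|_s^2\le\rho_s\mathcal D_j(\psi)$. Choosing the best $j\in G_s$ gives
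$$
\|\psi\|_s\le\|\psi\|_{s-1}+\Big\{\frac{\rho_s}{n_s}\sum_{j\in G_s}\mathcal D_j(\psi)\Big\}^{1/2}.
$$
By (S5), $\|\psi\|_0^2\le3\sum_j\mathcal D_j(\psi)$. Also $\sum_s\rho_s/n_s\le8\sum_s2^{-|s-m|/2}<47$. Summing over $s$ and applying the Cauchy-Schwarz inequality gives (S4), since $(\sqrt3+\sqrt{47})^2<75$. ∎

### S3.4 The cost of locating the peaks

The proof below compares each alternative with a model that has no peak, as in the bandit lower bound of Auer et al. (2002).

**Lemma S8.** *If $n\le LKT^2/7200$, the Bayes risk in the coin experiment is at least $c_0/L$, for an absolute constant $c_0>0$.*

*Proof.* Let $l_0$ be the symbol $b_0$ of the initial $\theta$. Since $\bar w$ is constant, the likelihood of the initial data depends on $\omega$ only through $\omega^{l_0}$. Each later toss depends on at most one string $\omega^l$. The strings are therefore independent given all the observations.

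Let $\widehat\xi_l$ be the Bayes guess for $\xi_l$. The conditional variance of a sign is at least twice its conditional error probability. By (S7), the Bayes risk is thus at least
$$
cL^{-2}\sum_l\Pr(\widehat\xi_l\ne\xi_l). \tag{S9}
$$

Condition on the initial data, and fix $l\ne l_0$. Then $\omega^l$ is uniform and independent of the other strings. Let $N_l$ count the tosses of coins whose tag has $b_0=l$. Stop the experiment just before $N_l$ would exceed $4n/L$. Let $\mathbb P_{\omega^l}$ be the law of the stopped experiment given $\omega^l$, including the other strings and the observer's random numbers. Let $\mathbb P_0$ be the corresponding law when all coins with $b_0=l$ show 9 with probability $1/8$.

A coin of depth at most $m$ has bias exactly $1/8$. A coin of depth $m+i$ has bias in $[1/8,7/8]$, exceeding $1/8$ by $(4^{i/T}-1)/4\le3i/(4T)$. By the $\chi^2$ bound, one toss of it contributes at most $6i^2/T^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\omega^l})$. For any fixed tag, the average of this contribution over $\omega^l$ is at most
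$$
\sum_{i\ge1}2^{-m-i}\,\frac{6i^2}{T^2}=\frac{36}{KT^2}.
$$
Under $\mathbb P_0$, the chosen tags do not depend on $\omega^l$. The chain rule therefore bounds the average divergence by $144n/(LKT^2)\le1/50$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/10$.

The event $\{N_l>4n/L\}\cup\{\widehat\xi_l\ne\xi_l\}$ is determined by $\omega^l$ and the stopped experiment. Under $\mathbb P_0$, with $\omega^l$ independent and uniform, it has probability at least $1/2$. Its true probability is hence at least $2/5$. At most $L/4$ indices can have $N_l>4n/L$, so
$$
\sum_l\Pr(\widehat\xi_l\ne\xi_l)\ge\tfrac25(L-1)-\tfrac14L\ge L/10 .
$$
Average over the initial data and substitute into (S9). ∎

Take $L=\lfloor c_0/(2\varepsilon^2)\rfloor$, which is at least 8 for small $\varepsilon_0$. Since $\operatorname{Var}\varphi\le1$, Lemmas S4 and S8 give
$$
\operatorname{Cost}(\mathcal C,\varepsilon)>\frac{LKT^2}{7200}\ge\frac{c\,k^*T^2}{\varepsilon^2}.
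$$
This completes the proof of Theorem 2. ∎

## S4 Proofs for a given model

We first check that refinements inherit Assumptions 1–3. The transition and observation ratios in Assumption 1 increase by factors of at most 3 and 9. The ratio of the new to the old posterior density of $\theta$ varies by a factor of at most 2. Variances increase by at most the supremum of this ratio, and both kinds of Dirichlet form are multiplied by at least its infimum. So Assumption 2 holds with $2\kappa$. Finally, the posterior law of $V_{1:T}$ given $x$ does not involve $\theta$, so Lemma S6 gives Assumption 3 with $2R_j$.

Below, write $u_t=E(\varphi|\bar X_t)-\pi(\varphi)$.

**Proof of Theorem 3.** Assume that $\Lambda=\Lambda(\varphi)>0$. Append to each state a tag $z_t=\pm1$ whose conditional mean given $\bar X_t$ is $\frac12\operatorname{sign}u_t$. Use the multipliers of Lemma S5. The posterior of $(\theta,X_{1:T})$ is then reweighted by
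$$
\prod_t(1\pm0.4\,\delta\operatorname{sign}u_t).
$$
For small $\delta$, every labelled version is thus an $\eta$-refinement, with $V_t=(z_t,\ell_t)$. Expanding the product as $\delta\to0$ gives
$$
\Delta=0.8\,\delta\sum_t\operatorname{Cov}(\varphi,\operatorname{sign}u_t)+o(\delta)=0.8\,\delta\Lambda+o(\delta).
$$
The variances of $\varphi$ under $\pi^\pm$ tend to $\operatorname{Var}\varphi$, and the likelihood ratio of the initial data tends to one uniformly.

Take $\delta=5\varepsilon(\operatorname{Var}\varphi)^{1/2}/\Lambda$. Then $\Delta^2/8=\{2+o(1)\}\varepsilon^2\operatorname{Var}\varphi$. For small $\varepsilon$, Lemmas S4 and S5 give
$$
\operatorname{Cost}(\mathcal C,\varepsilon)>\frac1{12\delta^2}=\frac{\Lambda^2}{300\,\varepsilon^2\operatorname{Var}\varphi}.\qquad∎
$$

**Proof of Corollary 1.** Assumption 2 and truncation show that $\vartheta$ has finite variance. Rescale $\varphi$ to have variance one. In an exponential family $\partial_\vartheta E(S|\theta)=\operatorname{Var}(S|\theta)$, so $E(S|\theta)-\vartheta R_1/\kappa$ is nondecreasing in $\vartheta$. The first two conditions therefore give
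$$
\sum_tE\{u_t(S_t-ES_t)\}=\operatorname{Cov}(\varphi,S)\ge\kappa^{-3/2}R_1. \tag{S10}
$$

Put $U=\sum_tEu_t^2$. Clearly $U\le T$, and we claim that also $U\le C_\kappa R_1$. Under $\pi_\theta$ the states form a Markov chain, whose transition densities from any two points differ by a factor of at most $\kappa^2$. The law of two consecutive states thus dominates $\kappa^{-2}$ times the product of its marginals. Their maximal correlation is therefore at most $1-\kappa^{-2}$. Given $\theta$, the correlation of $u_s$ and $u_t$ for $s<t$ is then at most $(1-\kappa^{-2})^{t-s-1}$. So $G=\sum_tu_t$ satisfies
$$
E\operatorname{Var}(G|\theta)\le(1+2\kappa^2)U.
$$
Assumption 2 and Lemma S3 with $k=0$, extended to square integrable $G$ by truncation, give
$$
U^2=\operatorname{Cov}(\varphi,G)^2\le\operatorname{Var}E(G|\theta)\le\kappa R_1(1+2\kappa^2)U .
$$
This proves the claim, so $U\le C_\kappa T\min(\varrho,1)$.

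Hölder's inequality with exponents $2,4,4$ bounds the left side of (S10) by
$$
\Lambda(\varphi)^{1/2}\,U^{1/4}\Big\{\sum_tE(S_t-ES_t)^4\Big\}^{1/4}.
$$
The third condition now gives
$$
\Lambda(\varphi)^2\ge\frac{c_\kappa T^2\varrho^2}{\min(\varrho,1)(1+\varrho)^2}\ge\frac{c_\kappa}4\,T\min(R_1,T).
$$
The final assertion follows from Theorem 3, from Theorem 1 applied to the refinements, and from (2). ∎
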